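\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{test}{Test}[section]
\newtheorem{proc}{Procedure}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MI}{\operatorname{MI}}

\title{Calibrated test sampling for stochastic derivative-free optimization:\\ optimal rates under unknown log-concave noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

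\begin{abstract}
Ding, Rinaldi, and Vicente showed that direct search driven by hypothesis tests reaches an $\epsilon$-stationary point of a smooth function on $\R^n$ after $O(n/\epsilon^2)$ tests in expectation. Their tests must resolve differences of order $\epsilon^2/n$, and their sequential test is analyzed for Gaussian noise of known variance.

We give a direct-search method that uses $O(n/\epsilon^2)$ tests at the coarser resolution $\epsilon^2/\sqrt n$. When the noise is additive and identically distributed, the method learns its tests from the oracle and needs no information about the function or the noise. Its expected number of samples is $O(n^2/\epsilon^6)$ for every noise law, even one without a mean. For every log-concave law, it is $O\big(n\epsilon^{-2}/h(\epsilon^2/\sqrt n)\big)$, where $h(\tau)$ is the squared Hellinger distance between the law and its shift by $\tau$.

In high dimension we prove a matching lower bound for each log-concave law, up to an absolute constant. It applies to all randomized algorithms, including those that know the law. For uniform or exponential noise, for example, the optimal number of samples is $\Theta(n^{3/2}/\epsilon^4)$, whereas the known bound based on the variance is $O(n^2/\epsilon^6)$.
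\end{abstract}

\section{Introduction}\label{s1}

We study the problem
\[
\min_{x\in\R^n}f(x)
\]
when $f$ can be accessed only through samples $F(x,\xi)$, with a new independent $\xi$ at each call. Throughout, $\nabla f$ is $L$-Lipschitz continuous, $x_0$ is the initial point, and $G\ge1$ is an upper bound on $f(x_0)-\inf f$. A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A direct-search method chooses its steps by comparing function values. With noise, each comparison becomes a statistical test, so there are two costs: the number of tests and the number of samples. Our main sample bounds concern the following model.

\begin{assumption}\label{A1}
$F(x,\xi)=f(x)+\xi$, where the law $\nu$ of $\xi$ does not depend on $x$.
\end{assumption}

The law $\nu$ is unknown. It need not be symmetric, be centered, or have any moments. We write $\nu_s$ for the law of $\xi+s$, and $\sigma$ for the length of a closed interval of $\nu$-probability at least $1/2$. We also set
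\[
h(\tau)=\frac12\int\big(\sqrt{d\nu}-\sqrt{d\nu_\tau}\big)^2,\qquad \tau_\epsilon=\frac{\epsilon^2}{L\sqrt n}.
\]

\subsection{A brief review of related work}\label{s11}

Direct search with random directions needs $O(n/\epsilon^2)$ exact function values~\cite{GRVZ}. Its stochastic variants are surveyed in~\cite{DRRZ}. Our starting point is the main theorem of Ding, Rinaldi, and Vicente~\cite{DRV}. Their method tests for a decrease of $\beta\delta^2$ at stepsize $\delta$, and then multiplies $\delta$ by $\gamma>1$ or by $\theta<1$. If sufficiently accurate tests exist and $3\log\gamma+11\log\theta>0$, the expected number of tests until an $\epsilon$-stationary iterate appears is at most
\begin{equation}\label{old}
1+C_{\gamma,\theta}\,\big(f(x_0)-\inf f+\beta\delta_0^2\big)\,\frac{(L+\beta)^2}{\beta}\,\frac{n}{\epsilon^2}.
\end{equation}
They estimate the cost of one sequential test for Gaussian noise of known variance, and leave other laws and unknown variance open. They state no total sample bound. Charging $\delta^{-4}$ samples per test at their critical stepsize $\delta\asymp\epsilon/\sqrt n$ suggests the order $n^3/\epsilon^6$. The later non-monotone method of~\cite{DTV} also uses batches of order $\delta^{-4}$. Methods that take a noisy comparison oracle as given are studied in~\cite{SKM,EBZS,CSX}.

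The best sample bound that we know in the literature for independent noise is $O(n^2/\epsilon^6)$. Akhavan, Chzhen, Pontil, and Tsybakov~\cite{ACPT} obtained it by gradient estimation under a second moment bound; see also~\cite{YC}. On the side of lower bounds, Xia and Yuan~\cite{XY} built on the chain of~\cite{CDHS} to show that $\Omega(nLG/\epsilon^2)$ exact values are necessary in high dimension. They also proved an $\Omega(n/\epsilon^4)$ bound for an oracle with Lipschitz sample functions, whose noise is designed together with the objective. These results do not determine the complexity for a prescribed noise law.

The shape of the noise has long been used in stochastic approximation, where transforming the observations reduces the asymptotic variance~\cite{Ab,Fa}. Medians allow convex zeroth-order optimization under symmetric noise without a mean~\cite{Ko}. In location estimation, Hellinger rates can be attained adaptively for symmetric log-concave laws~\cite{CV,WG}, and monotone score functions can be learned from data~\cite{FKXS}.

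\subsection{Our contribution}\label{s12}

Section~\ref{s2} replaces the accuracy requirement of~\cite{DRV} by a weaker one. Under Assumption~\ref{A1}, a sequential calibration at $x_0$ produces tests that meet it with high probability, whatever the law $\nu$.

Section~\ref{s3} presents a direct-search method whose only input is $x_0$. It compares points that are a factor of order $\sqrt n$ farther apart than the length of its step. For small $\epsilon$, it needs at most $CnLG/\epsilon^2$ tests in expectation (Theorem~\ref{T1}). The bound~\eqref{old} has this linear dependence on $L$ only if $\beta$ is tuned to $L$. With calibrated tests, the method has the sample bounds of Theorem~\ref{T2}.

Section~\ref{s4} proves the matching lower bound. The outcome, Corollary~\ref{main}, is that for every log-concave $\nu$ the sample complexity in high dimension is
\[
\Theta\left(\frac{nLG}{\epsilon^2\,h(\tau_\epsilon)}\right)
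\]
with absolute constants. One algorithm attains it without knowing $\nu$, $L$, $G$, or $\epsilon$. Table~\ref{tab} gives examples.

\begin{table}[H]
\centering
\begin{tabular}{lcc}
\toprule
Noise law & Upper bound of~\cite{ACPT} & Optimal order, attained here\\
\midrule
Uniform, exponential & $n^2\epsilon^{-6}$ & $n^{3/2}\epsilon^{-4}$\\
Gamma with shape $\alpha\in(1,2)$ & $n^2\epsilon^{-6}$ & $n^{1+\alpha/2}\epsilon^{-2-2\alpha}$\\
Gaussian & $n^2\epsilon^{-6}$ & $n^2\epsilon^{-6}$\\
Cauchy & does not apply & $n^2\epsilon^{-6}$\\
\bottomrule
\end{tabular}
\caption{Numbers of samples for $L=G=1$ and noise of unit scale. Optimality refers to large $n$.}\label{tab}
\end{table}

\section{A calibrated hypothesis testing framework}\label{s2}

\subsection{Testing a difference of function values}\label{s21}

All decisions of our algorithm have the following form.

\begin{problem}\label{P}
Given $x,y\in\R^n$ and $b\in\R$, let $\mu=f(y)-f(x)+b$. Using new samples at $x$ and $y$, choose between $H_0:\mu\le0$ and $H_1:\mu>0$.
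\end{problem}

\begin{definition}
A test for Problem~\ref{P} is \emph{$\tau$-reliable} if it stops almost surely and errs with probability at most $1/4$ whenever $|\mu|>\tau$.
\end{definition}

The hypothesis of~\cite{DRV} is that an $a$-accurate test exists for each $a>0$. Such a test stops almost surely, and it errs with probability at most $1/2$ if $\mu\le0$ and at most $a/\mu$ if $\mu>0$. This hypothesis supplies reliable tests.

\begin{lemma}\label{Lacc}
Run a $(\tau/8)$-accurate test twice, and choose $H_0$ if either run does. The resulting test is $\tau$-reliable.
\end{lemma}

\begin{proof}
The error probability is at most $(1/2)^2$ if $\mu\le0$, and at most $2\tau/(8\mu)<1/4$ if $\mu>\tau$.
\end{proof}

\subsection{Tests based on a monotone score}\label{s22}

For the rest of this section, let Assumption~\ref{A1} hold and let $Z=f(x_0)+\xi$. A \emph{score} is a nondecreasing function $\psi:\R\to[-\frac12,\frac12]$. Given $\tau>0$ and $a>0$, define
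\begin{gather*}
J_a(\psi)=\min\Big\{E\big[-\psi(Z)-a\psi(Z)^2\big],\ E\big[\psi(Z+\tau)-a\psi(Z+\tau)^2\big]\Big\},\\
I(\tau)=\sup\{J_1(\psi):\psi\text{ is a score}\}.
\end{gather*}
Translates of scores are scores, so $I(\tau)$ depends only on $\nu$ and $\tau$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\begin{equation}\label{mgf}
E\,e^{\psi(Z)}\le1-J_1(\psi),\qquad E\,e^{-\psi(Z+\tau)}\le1-J_1(\psi).
\end{equation}
Thus $\psi$ is a detector in the sense of~\cite{GJN}. We use it in an M-estimator~\cite{Hu}.

\begin{test}[Score $\psi$, sample size $m$]\label{ST}
Draw $m$ samples $Z^x_1,\dots,Z^x_m$ at $x$, and set
\[
\hat\theta_x=\inf\Big\{\theta:\sum_{l=1}^m\psi(Z_l^x-\theta)\le0\Big\}.
\]
Compute $\hat\theta_y$ in the same way. Choose $H_0$ if both are finite and $\hat\theta_y-\hat\theta_x+b\le0$. Otherwise choose $H_1$.
\end{test}

\begin{lemma}\label{Lrel}
If $mJ_1(\psi)\ge3$, then Test~\ref{ST} is $\tau$-reliable.
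\end{lemma}

\begin{proof}
Let $\theta_x=f(x)-f(x_0)$, so that $Z_l^x-\theta_x$ has the law of $Z$. By~\eqref{mgf} and Markov's inequality, each of
\[
\sum_l\psi(Z^x_l-\theta_x)<0,\qquad \sum_l\psi(Z^x_l-\theta_x+\tau)>0
\]
fails with probability at most $(1-J_1(\psi))^m\le e^{-3}$. When both hold, monotonicity gives $\hat\theta_x\in[\theta_x-\tau,\theta_x]$. The same is true at $y$. Hence $|\hat\theta_y-\hat\theta_x+b-\mu|\le\tau$ except with probability $4e^{-3}<1/4$.
\end{proof}

A good score therefore yields a reliable test with $O(1/I(\tau))$ samples. The next result estimates this quantity.

\begin{proposition}\label{PI}
For every law $\nu$ and every $\tau>0$:
\begin{enumerate}
\item[(a)] $I$ is nondecreasing and $I(\tau/2)\ge I(\tau)/40$;
\item[(b)] $\frac1{80}(1+\sigma/\tau)^{-2}\le I(\tau)\le h(\tau)\le1$;
\item[(c)] if $\nu$ has a log-concave density, then $I(\tau)\ge h(\tau)/20$.
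\end{enumerate}
\end{proposition}

\begin{proof}
We may take $Z=\xi$. Let $\phi$ be nondecreasing with values in an interval of length one, and suppose that $d=E\phi(\xi+\tau)-E\phi(\xi)>0$. Let $v\ge d$ bound the variances of $\phi(\xi)$ and $\phi(\xi+\tau)$. Take $\psi=\lambda(\phi-\bar\phi)$, where $\bar\phi$ is the midpoint of the two means and $\lambda=d/(5v)\le1/5$. This is a score. As $d^2\le d\le v$,
\begin{equation}\label{basic}
I(\tau)\ge\frac{\lambda d}2-\lambda^2\Big(v+\frac{d^2}4\Big)\ge\frac{d^2}{20v}.
\end{equation}

(a) The function $\psi-\psi^2$ is nondecreasing for every score $\psi$, so $I$ is nondecreasing. Now let $J_1(\psi)>0$ at resolution $\tau$. Put $d=E\psi(\xi+\tau)-E\psi(\xi)$ and $v=E\psi(\xi)^2+E\psi(\xi+\tau)^2$, so that $d\ge2J_1(\psi)+v$. Monotonicity gives $E\psi(\xi+\tau/2)^2\le v$. For one of $\phi=\psi$ and $\phi=\psi(\cdot+\tau/2)$, a shift by $\tau/2$ raises the mean by some $d'\ge d/2$, and both variances are at most $v\le2d'$. By~\eqref{basic}, $I(\tau/2)\ge d'/40\ge J_1(\psi)/40$.

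(b) A closed interval of length $\sigma$ is covered by at most $1+\sigma/\tau$ intervals of the form $(z-\tau,z]$. One of them has probability $d\ge\frac12(1+\sigma/\tau)^{-1}$. Apply~\eqref{basic} with $\phi=\mathbf 1_{(z,\infty)}$ and $v=1$. For the upper bound, the Cauchy--Schwarz inequality and~\eqref{mgf} give
\[
1-h(\tau)=\int\sqrt{d\nu\,d\nu_\tau}\le\big(E\,e^{\psi(\xi)}\,E\,e^{-\psi(\xi+\tau)}\big)^{1/2}\le1-J_1(\psi).
\]

(c) Let $p$ be the density and $p_s=p(\cdot-s)$. By log-concavity, $\phi=\frac12(p_\tau-p)/(p_\tau+p)$ is nondecreasing on $\{p+p_\tau>0\}$. Extend it monotonically to $\R$, with values in $[-\frac12,\frac12]$. Then
\[
d=\frac12\int\frac{(p_\tau-p)^2}{p_\tau+p}\ge h(\tau),\qquad \int\phi^2(p+p_\tau)=\frac d2,
\]
and~\eqref{basic} applies with $v=d$.
\end{proof}

\subsection{Sequential calibration and its sample size}\label{s23}

The noise law is the same at all points, so a score learned at $x_0$ serves in every later test.

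\begin{proc}[Calibration at resolution $\tau$ and level $\ell\ge1$]\label{cal}
For $R=2,4,8,\dots$, draw a new batch of $R$ samples at $x_0$. Let $\hat J$ be $J_1$ with expectations replaced by averages over this batch, and let $\hat\psi$ maximize $\hat J$ over all scores. Stop as soon as
\[
\hat J(\hat\psi)\ge2e_R,\qquad\text{where }\ e_R=(10+3\log R)\,\frac{\ell+\log(4R^3)}{R}.
\]
Return Test~\ref{ST} with $\psi=\hat\psi/2$ and $m=\lceil12/\hat J(\hat\psi)\rceil$.
\end{proc}

The function $\hat J$ is concave in the values of $\psi$ at $2R$ or fewer points, and these values satisfy only order and box constraints. Finding $\hat\psi$ is thus a finite convex program. We take its solution of least norm and extend it to a step function.

\begin{proposition}\label{Pcal}
Let $I=I(\tau)$. Procedure~\ref{cal} draws at most $C\ell I^{-1}\log^2(2\ell/I)$ samples in expectation. There is an event $\mathcal B$ with $P(\mathcal B)\le E[m\mathbf 1_{\mathcal B}]\le e^{-\ell}$, outside which the returned test is $\tau$-reliable and $m\le28/I$.
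\end{proposition}

\begin{proof}
For a score $\psi$, the functions $\psi\pm\psi^2$ are monotone and at most $\frac32|\psi|$ in absolute value. Apply Lemma~\ref{Ldev} to $\psi+\psi^2$ and $(\psi-\psi^2)(\cdot+\tau)$ with $\eta=(\ell+\log(4R^3))/R$. Except with probability $e^{-\ell}R^{-2}$, the batch of size $R$ satisfies
\begin{equation}\label{sand}
J_{3/2}(\psi)-e_R\le\hat J(\psi)\le J_{1/2}(\psi)+e_R\qquad\text{for all scores }\psi.
\end{equation}
Call such a batch good. Since $J_{3/2}(\frac23\psi)=\frac23J_1(\psi)$, a good batch has
\begin{equation}\label{Jlow}
\hat J(\hat\psi)\ge\tfrac23I-e_R.
\end{equation}

There is a power of two $R^*\le C\ell I^{-1}\log^2(2\ell/I)$ such that $e_R\le2I/9$ for all $R\ge R^*$. By~\eqref{Jlow}, any good batch of size $R\ge R^*$ stops the procedure. The expected number of samples is therefore at most $2R^*+\sum_R2R\cdot R^{-2}\le2R^*+2$.

Let $\mathcal B$ be the event that the last batch is not good. At termination $m\le\lceil6/e_R\rceil\le R$, so $E[m\mathbf 1_{\mathcal B}]\le\sum_Re^{-\ell}/R=e^{-\ell}$. Outside $\mathcal B$, \eqref{sand} and the stopping rule give
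\[
J_1(\hat\psi/2)=\tfrac12J_{1/2}(\hat\psi)\ge\tfrac12\big(\hat J(\hat\psi)-e_R\big)\ge\tfrac14\hat J(\hat\psi),
\]
and Lemma~\ref{Lrel} applies. Finally, \eqref{Jlow} and the stopping rule give $\hat J(\hat\psi)\ge4I/9$, so $m\le28/I$.
\end{proof}

\section{Convergence rate and sample complexity of direct search}\label{s3}

Algorithm~\ref{alg} runs in stages of increasing precision, and each stage consists of rounds. A round takes many comparison steps and then tests their combined effect for sufficient decrease. Steps along a random direction signed by a comparison appear in~\cite{SKM}. Here the compared points are at distance $\delta$ from the iterate, while the step has length $\delta/\sqrt n$.

\begin{algorithm}[H]
\caption{Direct search with long comparisons and short steps}\label{alg}
\begin{algorithmic}[1]
\For{stages $i=2,3,\dots$}
\State Set $t=2^{-i}$, $B=i^4$, $K=nB$, $x=x_0$, and $\delta=1$.
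\State Obtain a test for the resolution $\tau_i=t/\sqrt n$.
\While{$\delta\ge t$ and fewer than $4^i$ rounds of this stage have been run}
\State Start a round at $X_0=x$.
\For{$k=0,\dots,K-1$}
\State Draw $D_k$ uniformly on the unit sphere.
\State Test $\mu=f(X_k+\delta D_k)-f(X_k-\delta D_k)$. Let $s_k=-1$ for $H_0$ and $s_k=1$ for $H_1$.
\State Set $X_{k+1}=X_k-s_k\delta D_k/\sqrt n$.
\EndFor
\State Run the test $B$ times on $\mu=f(X_K)-f(x)+2Bt$.
\State If $H_0$ has a strict majority, accept and set $x=X_K$. Otherwise reject and halve $\delta$.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

As in~\cite{DRV}, we measure cost up to a hitting time. Let $T_\epsilon$ and $N_\epsilon$ be the numbers of tests and of samples used before the first $\epsilon$-stationary iterate $X_k$ appears. We assume that
\begin{equation}\label{eps}
0<\epsilon\le\min\big\{1,L,\sqrt{L/G}\big\},
\end{equation}
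and let $i_\epsilon$ be the least integer with $2^{i_\epsilon}\ge2^{13}L/\epsilon^2$. In stage $i$, we call $\delta$ \emph{admissible} if
\begin{equation}\label{adm}
\frac{64t}{\epsilon}\le\delta\le\frac{\epsilon}{64L}.
\end{equation}

The next three lemmas concern a stage $i$ whose test is $\tau_i$-reliable. They do not use Assumption~\ref{A1}. Within a round, let $\mathcal F_k$ be the history before $D_k$ is drawn, and put
\[
g_k=\|\nabla f(X_k)\|,\qquad \zeta_k=\sqrt n\,s_k\nabla f(X_k)^\top D_k/g_k,
\]
with $\zeta_k=0$ if $g_k=0$.

The first lemma shows that a long comparison still favors descent. The reason is that the error of a central difference has typical size at most of order $L\delta^2/\sqrt n$. The Poincar\'e inequality is used for a similar purpose in~\cite{ACPT}.

\begin{lemma}\label{Lstep}
If $\delta$ is admissible and $g_k>\epsilon$, then $E[\zeta_k\mid\mathcal F_k]\ge1/8$.
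\end{lemma}

\begin{proof}
Condition on $\mathcal F_k$, drop the index $k$ from $X_k,D_k,s_k$, and let $g=\nabla f(X)$. Write $\mu=2\delta g^\top D+r(D)$. The function $r$ is odd, and on the unit sphere
\[
\|\nabla r(D)\|=\delta\|\nabla f(X+\delta D)+\nabla f(X-\delta D)-2g\|\le2L\delta^2.
\]
For $n\ge2$, the Poincar\'e inequality on the sphere, $\operatorname{Var}r\le E\|\nabla r\|^2/(n-1)$, gives $E|r|\le3L\delta^2/\sqrt n$. For $n=1$ this follows from $|r|\le L\delta^2$. A coordinate of $D$ has second moment $1/n$ and fourth moment at most $3/n^2$, so H\"older's inequality gives $E|g^\top D|\ge\|g\|/(2\sqrt n)$.

If $|\mu|>\tau_i$, reliability gives $E[s\mu\mid D]\ge|\mu|/2$. In all cases, therefore, $E[s\mu\mid D]\ge|\mu|/2-3\tau_i/2$. Using~\eqref{adm} in the last step, we get
\begin{align*}
2\delta E[s\,g^\top D]&\ge\tfrac12E|\mu|-\tfrac32\tau_i-E|r|\ \ge\ \delta E|g^\top D|-\tfrac32E|r|-\tfrac32\tau_i\\
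&\ge\frac1{\sqrt n}\Big(\frac{\delta\|g\|}2-\frac92L\delta^2-\frac32t\Big)\ \ge\ \frac{\delta\|g\|}{4\sqrt n}.\qedhere
\end{align*}
\end{proof}

We next pass from one step to a whole round. The gradient may be large, but it changes slowly, so no single step dominates.

\begin{lemma}\label{Lround}
Condition on the start of a round with admissible $\delta$. The probability that $g_k>\epsilon$ for all $k<K$ and yet $f(X_0)-f(X_K)<3Bt$ is at most $Ce^{-ci^2}$.
\end{lemma}

\begin{proof}
Let $\eta_k=E[\zeta_k\mid\mathcal F_k]-\zeta_k$. With sums over $k<K$, put $S=\sum g_k$, $V=\sum g_k^2$, and $U=\sum g_k\eta_k$. The conditional even moments of $\zeta_k$ are at most those of a standard normal variable. Symmetrization then gives
$E[e^{\lambda\eta_k}\mid\mathcal F_k]\le E[\cosh(2\lambda\zeta_k)\mid\mathcal F_k]\le e^{2\lambda^2}$ for all $\lambda$. Hence $E\,e^{\lambda U-2\lambda^2V}\le1$, and
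\begin{equation}\label{az}
P(U\ge u,\ V\le v)\le e^{-u^2/(8v)}\qquad\text{for all }u,v>0.
\end{equation}

Suppose that $g_k>\epsilon$ for all $k<K$, so that $S\ge K\epsilon$. Smoothness and~\eqref{adm} give
\[
f(X_k)-f(X_{k+1})\ge\frac\delta n\Big(g_k\zeta_k-\frac{L\delta}2\Big)\ge\frac{\delta g_k}n\Big(\zeta_k-\frac1{128}\Big).
\]
If $U\le S/16$, Lemma~\ref{Lstep} shows that the total decrease is at least $7\delta S/(128n)\ge7B\delta\epsilon/128\ge3Bt$. The event in the statement thus forces $U>S/16$.

We also have $|g_{k+1}-g_k|\le L\delta/\sqrt n\le\epsilon$. Averaging over $\lceil\sqrt K\rceil$ consecutive indices that include a maximizer of $g_k$ gives
\[
\max_{k<K}g_k\le S/\sqrt K+\sqrt K\epsilon\le2S/\sqrt K.
\]
So $V\le2S^2/\sqrt K$. Moreover $g_k\le(k+1)g_0$, whence $g_0\le S\le K^2g_0$. It follows that $S\in[a,2a)$ for one of the numbers $a=2^lg_0$, $0\le l\le2\log_2K$. Apply~\eqref{az} to each of them with $u=a/16$ and $v=8a^2/\sqrt K$. The probability in question is at most $(1+2\log_2K)e^{-\sqrt K/2^{14}}\le Ce^{-c\sqrt K}$, and $\sqrt K\ge i^2$.
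\end{proof}

\begin{lemma}\label{Lstage}
Stage $i$ performs at most $CnG2^i$ tests in expectation. If $i\ge i_\epsilon$, it produces an $\epsilon$-stationary iterate with probability at least $1-Ce^{-ci^2}$.
\end{lemma}

\begin{proof}
When $|\mu|>\tau_i$, Hoeffding's inequality shows that a majority vote is wrong with probability at most $e^{-B/8}$. Let $\mathcal E$ be the event that the stage contains no such wrong vote and no round as in Lemma~\ref{Lround}. There are at most $4^i$ rounds, so $P(\mathcal E)\ge1-Ce^{-ci^2}$.

Note that $Bt>\tau_i$. On $\mathcal E$, every accepted round therefore decreases $f$ by more than $Bt$, and every rejected round has $f(X_0)-f(X_K)<3Bt$. So there are at most $G2^i/B$ accepted rounds, besides at most $i+1$ rejected ones. Each round uses at most $2nB$ tests. The stage thus uses at most $2n(G2^i+(i+1)i^4)$ tests on $\mathcal E$, and at most $2ni^44^i$ in any case. This proves the first claim.

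Let $i\ge i_\epsilon$. By~\eqref{eps}, the interval~\eqref{adm} lies in $[t,1]$. Its endpoints have ratio at least two, so it contains a power of two. Also $G\le L/\epsilon^2\le2^{i-13}$, so on $\mathcal E$ the limit of $4^i$ rounds is not reached. Some round with admissible $\delta$ is then rejected. On $\mathcal E$, that round contains an iterate with $g_k\le\epsilon$.
\end{proof}

We can now improve~\eqref{old}. By Lemma~\ref{Lacc}, the next theorem applies whenever the testing hypothesis of~\cite{DRV} holds.

\begin{theorem}\label{T1}
Let~\eqref{eps} hold, and let each stage $i$ of Algorithm~\ref{alg} use a $\tau_i$-reliable test. Then
\[
E[T_\epsilon]\le C\,\frac{nLG}{\epsilon^2}.
\]
\end{theorem}

\begin{proof}
Let $p_i$ be the probability that no stage before $i$ produces an $\epsilon$-stationary iterate. By Lemma~\ref{Lstage}, $p_i\le Ce^{-ci^2}$ for $i>i_\epsilon$. The stages are independent, since each starts from $x_0$. Hence $E[T_\epsilon]\le CnG\sum_ip_i2^i\le CnG2^{i_\epsilon}$, and $2^{i_\epsilon}<2^{14}L/\epsilon^2$.
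\end{proof}

For example, suppose that the noise is unbiased, may depend on $x$, and has a known variance bound $v>0$. Comparing means of $\lceil8v/\tau_i^2\rceil$ samples is $\tau_i$-reliable by Chebyshev's inequality. The same sum then gives $E[N_\epsilon]\le CnLG\epsilon^{-2}(1+nvL^2\epsilon^{-4})$. Under Assumption~\ref{A1}, no such knowledge is needed.

\begin{theorem}\label{T2}
Let Assumption~\ref{A1} hold and let $0<\epsilon\le\min\{1,L,\sqrt{L/(G+\sigma)}\}$. Suppose that stage $i$ obtains its test from Procedure~\ref{cal} with $\tau=\tau_i$ and $\ell=i^2$. Then, with calibration samples included,
\[
E[T_\epsilon]\le C\,\frac{nLG}{\epsilon^2},\qquad
E[N_\epsilon]\le C\,\frac{nLG}{\epsilon^2I(\tau_\epsilon)}\le C\Big(\frac{nLG}{\epsilon^2}+\frac{n^2\sigma^2L^3G}{\epsilon^6}\Big).
\]
If $\nu$ has a log-concave density, then $E[N_\epsilon]\le CnLG/(\epsilon^2h(\tau_\epsilon))$.
\end{theorem}

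\begin{proof}
Let $I_i=I(\tau_i)$, and let $\mathcal B_i$ be the event of Proposition~\ref{Pcal} in stage $i$. It has probability at most $e^{-i^2}$, and the stage never uses more than $2ni^44^i$ tests. Both conclusions of Lemma~\ref{Lstage} therefore persist, and so do the bounds on $p_i$ and $E[T_\epsilon]$.

A test draws $2m$ samples. Conditioning on the calibration and splitting according to $\mathcal B_i$, we see that the expected number of samples in the tests of stage $i$ is at most
\[
\frac{56}{I_i}\,CnG2^i+2e^{-i^2}\cdot2ni^44^i\le\frac{CnG2^i}{I_i}.
\]
Since $\sigma\le2^{i_\epsilon}$, Proposition~\ref{PI}(b) gives $\log(2i^2/I_i)\le C(\log n+i+i_\epsilon)$. The calibration thus draws at most $Cn(i+i_\epsilon)^4/I_i$ samples in expectation. Next, $\tau_{i_\epsilon}\ge2^{-14}\tau_\epsilon$, so Proposition~\ref{PI}(a) gives $1/I_i\le C\,40^{\max\{i-i_\epsilon,0\}}/I(\tau_\epsilon)$. Altogether,
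\[
E[N_\epsilon]\le\frac{Cn}{I(\tau_\epsilon)}\sum_{i\ge2}p_i\,40^{\max\{i-i_\epsilon,0\}}\big(G2^i+(i+i_\epsilon)^4\big)\le\frac{CnG2^{i_\epsilon}}{I(\tau_\epsilon)}.
\]
The remaining bounds follow from Proposition~\ref{PI}(b) and (c).
\end{proof}

\section{A matching lower bound}\label{s4}

In this section Assumption~\ref{A1} holds, and the algorithm may know $\nu$, $L$, $G$, and $\epsilon$. It may randomize and query anywhere in $\R^n$. An output point is counted as a final query. The noise enters only through the following condition on the Kullback--Leibler divergence.

\begin{assumption}\label{AK}
There are $\kappa>0$ and a law $\bar\nu$ such that $\KL(\nu_s\,\|\,\bar\nu)\le\kappa e^{|s|/\tau_\epsilon}$ for all $s\in\R$.
\end{assumption}

The choice $\bar\nu=\nu$ fails for uniform noise, where the divergence is infinite for $s\ne0$. A mixture of shifts works for all log-concave laws.

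\begin{lemma}\label{LKL}
If $\nu$ has a log-concave density $p$ and $h(\tau_\epsilon)<1/50$, then Assumption~\ref{AK} holds with $\kappa=Ch(\tau_\epsilon)$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_\epsilon$ and $p_s=p(\cdot-s)$. The probability $\nu((z-\tau,z])=(\nu-\nu_\tau)((-\infty,z])$ is at most the total variation distance, which is at most $\sqrt{2h(\tau)}<1/5$. We claim that
\begin{equation}\label{flat}
p(z)\le2\max\{p(a),p(a+\tau)\}\qquad\text{whenever }a\le z\le a+\tau.
\end{equation}
Otherwise, concavity of $\log p$ gives $p(u-\tau)\le p(u)/2$ for $u\le a$, and $p(u+\tau)\le p(u)/2$ for $u\ge a+\tau$. Each tail outside $[a,a+\tau]$ then has mass less than $2/5$. The total mass is less than one, a contradiction.

Let $\bar\nu$ have density $\bar p=\sum_{k\in\mathbb Z}\frac132^{-|k|}p_{k\tau}$. By~\eqref{flat}, $p_s\le\Lambda\bar p$ with $\Lambda=12\cdot2^{|s|/\tau}$. Using convexity of the squared Hellinger distance in the last step, we obtain
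\[
\KL(\nu_s\,\|\,\bar\nu)\le\int\frac{(p_s-\bar p)^2}{\bar p}\le4\Lambda\int\big(\sqrt{p_s}-\sqrt{\bar p}\big)^2\le\frac{8\Lambda}3\sum_k2^{-|k|}h(|s-k\tau|).
\]
For $u>0$ and $j=\lceil u/\tau\rceil$, Proposition~\ref{PI} and the triangle inequality for the Hellinger distance give $h(u)\le20I(j\tau)\le20h(j\tau)\le20j^2h(\tau)$. The divergence is thus at most $C2^{|s|/\tau}(1+|s|/\tau)^2h(\tau)\le Ce^{|s|/\tau}h(\tau)$.
\end{proof}

\subsection{The cost of finding one hidden direction}\label{s41}

From now on, suppose that Assumption~\ref{AK} holds and that, for a sufficiently large absolute constant $C_*$,
\begin{equation}\label{dim}
LG\ge C_*\epsilon^2,\qquad n\ge C_*\frac{LG}{\epsilon^2}\log\Big(2n+\frac n\kappa\Big).
\end{equation}
Let $d=\lfloor n/2\rfloor$. We use the spherical cap bound~\cite{Ba}: if $u$ is uniform on the unit sphere of $\R^k$ and $\|e\|\le1$, then $P(e^\top u>a)\le\exp(-ka^2/2)$ for $a\ge0$.

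The next proof conditions on a Gaussian perturbation of the hidden vector. Eldan~\cite{El} uses such perturbations to control covariances at a small cost in entropy.

\begin{lemma}\label{Lkey}
For every $C_1>0$ there is $c_1\in(0,1]$ with the following property. Let $u$ be uniform on the unit sphere of $\R^d$. At step $l$, using only $Y_1,\dots,Y_{l-1}$, a procedure chooses a guess $w_l\in\R^d$, a unit vector $e_l$, and a $(C_1\epsilon^2/L)$-Lipschitz function $\varphi_l:\R\to\R$. It then observes $Y_l=\varphi_l(e_l^\top u)+\xi_l$. With $N_0=\lfloor c_1n/\kappa\rfloor$,
\[
P\big(\|w_l-u\|<1/2\text{ for some }l\le N_0+1\big)\le1/8.
\]
\end{lemma}

\begin{proof}
Let $u'=u+8g/\sqrt d$, where $g$ is standard normal in $\R^d$ and independent of everything else. Let $\MI$ denote mutual information, and put $Y=(Y_1,\dots,Y_{N_0})$. By the chain rule,
\[
\MI(u;Y)\le\MI(u;u')+\sum_{l\le N_0}\MI(u;Y_l\mid u',Y_1,\dots,Y_{l-1}).
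\]
Mutual information is at most the average divergence from any reference law. The reference $\mathcal N(0,(64/d)\,\mathrm{Id})$ gives $\MI(u;u')\le d/128$. For the $l$th summand, use $\bar\nu$ shifted by $\varphi_l(e_l^\top u')$. This gives the bound $\kappa E\exp(|S_l|/\tau_\epsilon)$, where
\[
|S_l|=|\varphi_l(e_l^\top u)-\varphi_l(e_l^\top u')|\le8\sqrt3\,C_1\tau_\epsilon|e_l^\top g|.
\]
The procedure never sees $u'$, so $e_l$ is independent of $g$ and $e_l^\top g$ is standard normal. Each summand is therefore at most $\kappa$ times a constant depending only on $C_1$. For small $c_1$ we get $\MI(u;Y)\le d/64$.

If $\|w-u\|<1/2$, then $u^\top w/\|w\|>\sqrt3/2$. Were $Y$ independent of $u$, the event in the statement would have probability at most $(N_0+1)e^{-3d/8}\le e^{-d/4}$, by~\eqref{dim}. Fano's inequality bounds its actual probability by $(d/64+\log2)/(d/4)\le1/8$.
\end{proof}

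\subsection{A chain of hidden directions}\label{s42}

We now force the algorithm to find order $LG/\epsilon^2$ directions in succession. The layout follows Xia and Yuan~\cite{XY}: a randomly rotated chain as in~\cite{CDHS}, a well with a moving center, and a gate that cancels the next link away from that center. In our version, the center is an average of hidden vectors that tracks the last active coordinate, and one gate serves all links.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\Phi$ be the standard normal distribution function. Take unit vectors $u_1,\dots,u_M\in\R^d$ and orthonormal vectors $v_1,\dots,v_M\in\R^{n-d}$. For $z\in\R^M$, with the convention $z_0=3$, and for $j=1,\dots,M$, define
\[
b_j(z)=\chi(z_{j-1}-1)\Phi(z_j),\qquad \omega_j(z)=\chi(z_{j-1})\prod_{i=j}^M\big(1-\chi(z_i)\big).
\]
Put $q=\sum_j\omega_ju_j$ and $W=\sum_j\omega_jb_j$. For $w\in\R^d$, let
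\[
Q(z,w)=-\sum_{j=1}^Mb_j(z)+\chi\big(8\|w-q(z)\|^2\big)W(z)+\sqrt{1+\|w-q(z)\|^2}.
\]
Let $\bar R=C_0\sqrt M$ and $\lambda=\Phi'(3)/6$. For $y\in\R^{n-d}$, set
\[
\rho(y)=\big(1-\chi(\|y\|^2/\bar R^2)\big)y,\qquad z_j(y)=v_j^\top\rho(y),\qquad \hat f(y,w)=Q(z(y),w)+\frac\lambda2\|y\|^2.
\]
Define $\hat f_j$ like $\hat f$, but with $z_i(y)$ replaced by $0$ for all $i\ge j$. The following properties are proved in Appendix~\ref{appB}.

\begin{lemma}\label{Lhard}
There are positive absolute constants $C_0,L_0,c_0$ such that:
\begin{enumerate}
\item[(a)] $\hat f(0)-\inf\hat f\le2M$, and $\nabla\hat f$ is $L_0$-Lipschitz.
\item[(b)] If $z_M(y)\le1$, then $\|\nabla\hat f(y,w)\|>c_0$.
\item[(c)] If $z_i(y)\le1$ for all $i\ge j$ and $\|w-u_j\|\ge1/2$, then $\hat f(y,w)=\hat f_j(y,w)$.
\item[(d)] $\hat f_j(y,w)=\varphi(e^\top u_j)$ for a unit vector $e$ and a $C$-Lipschitz function $\varphi:\R\to\R$, both determined by $(y,w)$ and $(u_i,v_i)_{i<j}$.
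\end{enumerate}
\end{lemma}

\begin{theorem}\label{T3}
Let Assumptions~\ref{A1} and~\ref{AK} and condition~\eqref{dim} hold. For every randomized algorithm there is an $f$ with $L$-Lipschitz gradient and $f(x_0)-\inf f\le G$ such that, with probability at least $1/2$, none of the first $c\,nLG/(\epsilon^2\kappa)$ queries is $\epsilon$-stationary.
\end{theorem}

\begin{proof}
Let $A=L_0\epsilon^2/(c_0^2L)$, $M=\lfloor G/(2A)\rfloor$, and
\[
f(x)=A\,\hat f\Big(\frac{c_0L}{L_0\epsilon}(x-x_0)\Big).
\]
By~\eqref{dim}, $4\le M\le n/4$ and $M\asymp LG/\epsilon^2$. By Lemma~\ref{Lhard}(a) and (b), $f$ belongs to the stated class, and $\|\nabla f\|>\epsilon$ wherever $z_M\le1$. Write the $l$th query as $(y_l,w_l)$ in the rescaled coordinates.

Draw $u_1,\dots,u_M$ and the frame $(v_1,\dots,v_M)$ independently and uniformly. By averaging, it suffices to prove the probability bound for this random $f$ and a deterministic algorithm. Take $N_0$ from Lemma~\ref{Lkey}, with $C_1$ supplied by Lemma~\ref{Lhard}(d) and the factor $A$. Put
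\[
N=\lfloor(M-1)(N_0+1)/2\rfloor\ge c\,nLG/(\epsilon^2\kappa).
\]

We define a simulated run with a phase counter, starting from $j_0=1$. At query $l$, set $j_l=j_{l-1}+1$ if $j_{l-1}<M$ and $\|w_l-u_{j_{l-1}}\|<1/2$. Otherwise set $j_l=j_{l-1}$. The answer is $A\hat f_{j_l}(y_l,w_l)+\xi_l$.

\emph{Step 1: the counter advances slowly.} Let $l_1=1$, and for $j\ge2$ let $l_j$ be the first $l$ with $j_l=j$. Call phase $j<M$ short if $l_j<\infty$ and $l_{j+1}-l_j\le N_0$. Condition on the frame, on $u_1,\dots,u_{j-1}$, and on the history up to the choice of query $l_j$. The vector $u_j$ has not been used, so it is still uniform. By Lemma~\ref{Lhard}(d), Lemma~\ref{Lkey} applies to the run in which all answers from query $l_j$ onward use $\hat f_j$. That run makes the same queries as the simulation up to and including query $l_{j+1}$. So each phase is short with probability at most $1/8$. If $j_N=M$, then at least half of the first $M-1$ phases are short. Markov's inequality gives $P(j_N=M)\le1/4$.

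\emph{Step 2: later coordinates stay inactive.} Fix $l\le N$ and $i\le M$. The event $\{j_{l-1}\le i\}$, and the query $y_l$ on that event, are determined by the noise, the vectors $u_j$, and $v_1,\dots,v_{i-1}$. Given these, $v_i$ is uniform on the unit sphere of a subspace of dimension at least $n/4$. Since $\|\rho\|\le2\bar R$, the cap bound gives
\[
P\big(z_i(y_l)>1\text{ for some }l\le N\text{ and }i\ge j_{l-1}\big)\le NM\exp\Big(-\frac{n}{32C_0^2M}\Big)\le\frac18.
\]
Here we used~\eqref{dim} and $NM\le(2n+n/\kappa)^3$. Similarly, $\|u_j-u_{j+1}\|<1$ for some $j$ with probability at most $Me^{-d/8}\le1/8$.

\emph{Step 3: the simulation is exact.} With probability at least $1/2$, none of these three exceptional events occurs. Then every $l\le N$ has $z_i(y_l)\le1$ for all $i\ge j_l$. It also has $\|w_l-u_{j_l}\|\ge1/2$. This follows from the update rule if the counter did not advance, and from $\|u_{j_l}-u_{j_l-1}\|\ge1$ if it did. By Lemma~\ref{Lhard}(c) and induction, the true run with the same noise agrees with the simulation for $N$ queries. All of them have $z_M\le1$, so none is $\epsilon$-stationary.
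\end{proof}

Algorithm~\ref{alg} can also query each of its iterates, at the price of a constant factor. Theorems~\ref{T2} and~\ref{T3} and Lemma~\ref{LKL} therefore combine as follows.

\begin{corollary}\label{main}
Let Assumption~\ref{A1} hold with a log-concave density. Suppose that
\[
\epsilon\le c\min\Big\{1,L,\sqrt{L/(G+\sigma)}\Big\},\qquad h(\tau_\epsilon)<\frac1{50},\qquad n\ge C\frac{LG}{\epsilon^2}\log\frac{n}{h(\tau_\epsilon)}.
\]
Over functions with $L$-Lipschitz gradient and $f(x_0)-\inf f\le G$, the minimax expected number of samples until an $\epsilon$-stationary point is queried is within absolute constant factors of
\[
\frac{nLG}{\epsilon^2\,h\big(\epsilon^2/(L\sqrt n)\big)}.
\]
Algorithm~\ref{alg} with calibrated tests attains this order without knowing $\nu$, $L$, $G$, or $\epsilon$.
\end{corollary}

For fixed $\nu$, $L$, $G$, and $\epsilon$, the last two conditions hold for all large $n$. Indeed, $h(\tau_\epsilon)\to0$, while $\log(1/h(\tau_\epsilon))=O(\log n)$ by Proposition~\ref{PI}(b).

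We can now verify Table~\ref{tab}. For $\tau\le1$, the standard uniform, exponential, and Gaussian laws have $h(\tau)$ equal to $\tau$, $1-e^{-\tau/2}$, and $1-e^{-\tau^2/8}$, respectively. A gamma density $p$ with shape $\alpha\in(1,2)$ has $h(\tau)\asymp\tau^\alpha$, because
\[
\tfrac12\nu([0,\tau])\le h(\tau)\le\nu([0,2\tau])+\tau^2\int_\tau^\infty\big((\sqrt p)'\big)^2.
\]
The Cauchy density is not log-concave, but it satisfies $(\log p)''\ge-2$ and $E(\log p)'(\xi)=0$. Hence $\KL(\nu_s\,\|\,\nu)\le s^2$, and Assumption~\ref{AK} holds with $\kappa=\tau_\epsilon^2$. Theorem~\ref{T3} then matches the general bound of Theorem~\ref{T2}.

\section{Concluding remarks}\label{s5}

For log-concave noise in high dimension, the optimal sample complexity is the product of two factors. One is the number $nLG/\epsilon^2$ of comparisons needed without noise. The other is the cost of detecting a shift of size $\epsilon^2/(L\sqrt n)$. Direct search attains this product, and learning the noise law costs only a constant factor.

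These results have several limitations. They concern Algorithm~\ref{alg}, which differs from the method of~\cite{DRV}. Calibration requires the same noise law at every point, although Theorem~\ref{T1} does not. We do not claim optimality in fixed dimension or for every law that is not log-concave. Finally, the absolute constants are large, and we have not tested the method numerically.

\appendix
\section{Appendix (A uniform bound for monotone functions)}\label{appA}

\begin{lemma}\label{Ldev}
Let $Z_1,\dots,Z_R$ be independent copies of a real random variable $Z$, and let $\eta\ge1/R$. With probability at least $1-4Re^{-R\eta}$, every monotone $\phi:\R\to[-1,1]$ satisfies
\[
\Big|\frac1R\sum_{l=1}^R\phi(Z_l)-E\phi(Z)\Big|\le\frac15E\phi(Z)^2+(10+3\log R)\eta.
\]
\end{lemma}

\begin{proof}
After composing with the quantile function, we may assume that $Z$ is uniform on $(0,1)$. Consider subintervals with $0$ or $1$ as an endpoint. Write $a$ for the length of such an interval and $\hat a$ for its empirical frequency. Bernstein's inequality gives $|\hat a-a|\le\sqrt{2a\eta}+\eta$ except with probability $2e^{-R\eta}$. Take a union bound over the at most $2R$ intervals whose lengths are positive multiples of $1/R$. Every other interval lies between two consecutive grid intervals, so all of them satisfy
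\[
|\hat a-a|\le\sqrt{2a\eta}+4\eta\le\frac25ua+\frac{5\eta}{4u}+4\eta\qquad\text{for every }u>0.
\]
Now $\phi=\int_0^1(\mathbf 1_{\{\phi>u\}}-\mathbf 1_{\{\phi<-u\}})\,du$, and both level sets are intervals of this type. Use the last display for $u\ge1/R$, and $|\hat a-a|\le1$ for $u<1/R$. Since $\int_0^1uP(|\phi(Z)|>u)\,du=\frac12E\phi(Z)^2$, the total is at most $\frac15E\phi(Z)^2+2(\frac54\eta\log R+5\eta)$.
\end{proof}

\section{Appendix (Properties of the hard function)}\label{appB}

\begin{proof}[Proof of Lemma~\ref{Lhard}]
We first show that, for every unit vector $e\in\R^M$,
\begin{equation}\label{om}
\sum_j\omega_j\le1,\qquad\sum_j|\partial_e\omega_j|\le C,\qquad\sum_j|\partial_e^2\omega_j|\le C.
\end{equation}
Let $a_i=\chi(z_i)$, and consider independent trials $0,\dots,M$ with success probabilities $a_i$. Then $\omega_j$ is the probability that the last success is trial $j-1$. This gives the first bound.

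For any constants $\beta_j\in[-1,1]$, the function $\Omega=\sum_j\beta_j\omega_j$ is multilinear in $a_1,\dots,a_M$. Trial $i$ does not affect the last success if a later trial succeeds. Hence, for $i<k$,
\[
|\partial_{a_i}\Omega|\le2\pi_i,\quad|\partial_{a_i}\partial_{a_k}\Omega|\le4\pi_{ik},\quad\text{where }\ \pi_i=\prod_{l>i}(1-a_l),\quad\pi_{ik}=\prod_{l>i,\,l\ne k}(1-a_l).
\]
The sums $\sum_ia_i\pi_i$ and $\sum_{i<k}a_ia_k\pi_{ik}$ are at most one, because their terms are probabilities of disjoint events. Also $(\chi')^2\le C\chi$, since $\chi\ge0$ and $\chi''$ is bounded. It follows that $\|\nabla_z\Omega\|^2\le C\sum_ia_i\pi_i\le C$. The off-diagonal part of $\nabla_z^2\Omega$ has squared Frobenius norm at most $C\sum_{i<k}a_ia_k\pi_{ik}\le C$. Its diagonal entries $\chi''(z_i)\partial_{a_i}\Omega$ are bounded. Choosing the $\beta_j$ as the appropriate signs at a given point proves~\eqref{om}.

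(a) We have $\hat f\ge1-M$ and $\hat f(0)=\sqrt2$, which bounds the gap. Each $b_j$ has bounded derivatives of orders $0$, $1$, and $2$. By~\eqref{om}, so do $q$ and $W$. The maps $p\mapsto\chi(8\|p\|^2)$ and $p\mapsto\sqrt{1+\|p\|^2}$ have bounded first and second derivatives. The sum $\sum_jb_j$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Hence $\|\nabla Q\|\le C\sqrt M$ and $\|\nabla^2Q\|\le C$. By scaling, $\|D\rho\|\le C$ and $\|D^2\rho\|\le C/\bar R$. None of these constants depends on $C_0$. For $C_0\ge1$, the chain rule bounds $\|\nabla^2\hat f\|$ by an absolute constant $L_0$.

(b) If $\|y\|\ge\bar R$, then $\|\nabla_y\hat f\|\ge\lambda\bar R-C\sqrt M\ge1$ for large $C_0$. Suppose that $\|y\|<\bar R$, so that $\rho$ is the identity near $y$. Let $r=\|w-q\|$. Since $\chi'\ge0$ and $W\ge0$,
\[
\|\nabla_w\hat f\|=\big(16\chi'(8r^2)W+(1+r^2)^{-1/2}\big)r\ge\frac r{\sqrt{1+r^2}}.
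\]
This settles the case $r\ge r_0$, for any fixed $r_0\in(0,1/4]$. If $r<r_0$, the middle term of $Q$ vanishes near the point. Let $j\ge1$ be the first index with $z_j<3$. Then $\chi(z_{j-1}-1)=1$, and every $b_i$ is nondecreasing in $z_j$. Therefore
\[
v_j^\top\nabla_y\hat f\le-\Phi'(z_j)+\lambda z_j+Cr_0\le-3\lambda+Cr_0.
\]
The last step uses $\Phi'(z_j)\ge6\lambda$ if $|z_j|\le3$, and $\lambda z_j<-3\lambda$ otherwise. Choose $r_0$ so that $Cr_0\le\lambda$.

(c) Suppose that $z_i\le1$ for all $i\ge j$. Setting these coordinates to zero changes no $\omega_i$, and it changes no $b_i$ except possibly $b_j$. If $z_{j-1}\le2$, then $b_j=0$ both before and after. If $z_{j-1}>2$, then $\omega_j=1$, so $q=u_j$ and $W=b_j$. In that case $\|w-u_j\|\ge1/2$ gives $\chi(8\|w-q\|^2)=1$, and $b_j$ cancels from $Q$.

(d) In $\hat f_j$, the vector $z$ involves only $v_1,\dots,v_{j-1}$, and $\omega_i=0$ for $i>j$. Write $w'=w-\sum_{i<j}\omega_iu_i=\|w'\|e$ with $\|e\|=1$. The vector $u_j$ enters only through
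\[
r^2=\|w-q\|^2=\|w'\|^2-2\omega_j\|w'\|s+\omega_j^2,\qquad s=e^\top u_j\in[-1,1].
\]
We have $|\partial_s(r^2)|\le2\|w'\|\le2(r+1)$. The derivative of $\chi(8r^2)W+\sqrt{1+r^2}$ with respect to $r^2$ lies in $[0,C/(1+r)]$. So $\hat f_j$ is a $C$-Lipschitz function of $s\in[-1,1]$, which we extend to $\R$ by constants.
\end{proof}

\end{document}
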